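# Attention Kernels Learn Only Multi-index Tasks: Sharp Inverse Theorems for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often explained by viewing attention as a smoother whose anisotropic kernel is learned across tasks. Such a kernel avoids the curse of dimensionality when the tasks are multi-index functions of a shared subspace. We ask whether this assumption is also necessary, and prove that for Gaussian inputs it is. If a Gaussian kernel with any metric predicts bounded tasks from $n$ examples, then, up to the prediction error plus $\varepsilon$, the tasks are Lipschitz functions of the leading $O(\varepsilon^{-2}\log n)$ eigendirections of that metric. For a block of Gaussian or dot-product heads with total value magnitude $V$, a shared subspace of dimension $O(V^2\varepsilon^{-2}\log n)$ must exist. If the scores may also read the labels, $\log n$ is replaced by $\log^2 n$. These bounds do not depend on the ambient dimension, the number of heads, or the rank and norm of the query-key matrices. Explicit examples show that both orders are optimal.

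## 1 Introduction

Transformers [Vaswani et al., 2017] can solve a new regression problem from examples placed in their prompt, with their weights held fixed [Garg et al., 2022]. One explanation is that softmax attention acts as a Nadaraya–Watson estimator. Shen et al. [2025] developed this view for isotropic kernels. Collins et al. [2024] showed that the optimal attention window adapts to the Lipschitz constant of the tasks and, for low-rank linear tasks, to their common subspace.

Most recently, Shen, Cloninger, Lai and Liao [2026] studied multi-index tasks $f(x)=g(U^\top x)$, where $U\in\mathbb R^{D\times r}$ is shared and the $\alpha$-Hölder link $g$ varies. They observed that trained attention scores resemble the oracle kernel $\exp(-\|U^\top(x-x_i)\|^2/h^2)$, and proved that this kernel attains the rate $n^{-2\alpha/(2\alpha+r)}$ up to logarithms. Related guarantees are known for learned bandwidth matrices [Conn and Li, 2019] and for other transformer mechanisms [Oko et al., 2024; Ma et al., 2025]. All of these results assume a low-dimensional structure and deduce a small error.

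A learned metric, however, need not have low rank, and many heads can be combined. This suggests a converse question: **can an adaptive attention kernel learn any family of tasks that does not share a low-dimensional subspace?**

Existing lower bounds do not answer it. The polynomial barrier of Ghorbani et al. [2021] concerns rotation-invariant kernels. Dimension arguments for general kernel methods [Kamath et al., 2020] bound the dimension of a linear space of functions, and so allow on the order of $n$ relevant input directions. The lower bounds of Collins et al. [2024] concern particular task families and have constants depending on $D$. Those of Amsel et al. [2024] concern heads of low rank.

To our knowledge, this paper gives the first inverse theorems for attention, valid for arbitrary task distributions. Our contributions are as follows.

- For every metric, the mean prediction of the Gaussian kernel estimator is Lipschitz with respect to a matrix $N$ satisfying $\det(I+N)\le n^2$ (Theorem 1). As a consequence, bounded tasks can be learned with a dimension-free context length if and only if they are approximately Lipschitz multi-index with a shared subspace of bounded dimension (Corollary 1).
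- For multi-head attention, the distance from the tasks to a shared $r$-index model exceeds the prediction error by at most $CV\sqrt{\log n/r}$. With label-dependent biases in the scores, the bound is $CV\log n/\sqrt r$ (Theorem 2).
- Both bounds are attained (Theorem 3). Thus letting the scores read the labels raises the number of learnable directions from order $\log n$ to order $\log^2 n$.

The conclusions resemble junta theorems in Gaussian space, such as that of De et al. [2024] for norms. The main difficulty is that the scores can be arbitrarily large and anisotropic. We show that near-ties between the largest scores are then correspondingly rare. This idea is related to the anti-concentration inequalities of Nazarov [2003] and Chernozhukov et al. [2015], but we need versions that hold direction by direction. The passage from gradient bounds to a subspace follows the active subspace method [Constantine et al., 2014], and the reduction of the number of heads is Maurey's sampling argument [Pisier, 1981].

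Sections 2 and 3 give the definitions and the problem setup. Section 4 treats the kernel estimator, Section 5 treats multi-head attention, and Section 6 proves sharpness. Section 7 discusses limitations.

## 2 Preliminary and Notation

A context is $\mathfrak c=(x_i,y_i)_{i=1}^n$, and the query is $x\in\mathbb R^D$.

**Definition 1 (Attention heads).** A *general head* assigns to the context tokens the probability vector $w=w(\mathfrak c,x)$ with
$$w_i\propto\exp\big(\langle Ax,x_i\rangle+b_i\big).$$
Here $A$ is a fixed matrix, and $b_i$ is any real measurable function of $\mathfrak c$ and $\langle e_0,x\rangle$, for a fixed vector $e_0$. Two special cases with $e_0=0$ are called *kernel heads*:

- a *Gaussian head* has $A=M\succeq0$ and $b_i=-\frac12x_i^\top Mx_i$;
- a *dot-product head* has arbitrary $A$ and $b_i=0$.

General heads include every bilinear score between the tokens $(x,0,1)$ and $(x_i,y_i,1)$. A Gaussian head has $w_i\propto\exp(-\frac12(x-x_i)^\top M(x-x_i))$ and defines the anisotropic kernel estimator
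$$\mathcal K_M(\mathfrak c,x)=\sum_{i=1}^n w_iy_i.$$
The oracle estimator of Shen et al. [2026] is the case $M=2UU^\top/h^2$.

**Definition 2 (Attention block).** An *attention block with value budget $V$* is a predictor
$${\rm T}(\mathfrak c,x)=\Psi\Big(\sum_{h=1}^H\sum_{i=1}^n w_i^h(\mathfrak c,x)\,v_i^h(\mathfrak c)\Big),\qquad \|v_i^h\|\le V_h,\quad\sum_hV_h=V.$$
The values $v_i^h$ are arbitrary vector-valued measurable functions of the context, and the real-valued readout $\Psi$ is $1$-Lipschitz.

We use three classical facts.

- **(P)** Marginals of log-concave functions are log-concave [Prékopa, 1973].
- **(S)** Call a law *strongly log-concave* if its density is $e^{-\|x\|^2/2}$ times a log-concave function. This property is preserved by products and by conditioning on affine subspaces. Such a law is a $1$-Lipschitz image of a standard Gaussian [Caffarelli, 2000]. Hence every Lipschitz $\varphi$ satisfies $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$ and $\mathbb Ee^{t(\varphi-\mathbb E\varphi)}\le e^{t^2{\rm Lip}(\varphi)^2/2}$.
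- **(C)** Nonnegative nonincreasing functions $\varphi_k$ of one random variable satisfy $\prod_k\mathbb E\varphi_k\le\mathbb E\prod_k\varphi_k$ (Chebyshev's association inequality).

**Notation.** Throughout, $n\ge2$ and $L=\log n$. The letters $c,C$ denote positive absolute constants. We write $\|\theta\|_N^2=\theta^\top N\theta$, and norms of functions are $L^2$ norms under the input distribution. The derivative in the query along $\theta$ is $\partial_\theta$. For $\theta\perp e_0$, differentiating the softmax gives
$$\|\partial_\theta w\|_1\le\sum_{i\ne j}w_iw_j\,|\langle A\theta,x_i-x_j\rangle|.\tag{1}$$

## 3 Problem Setup

**Setting 1.** The points $x_1,\dots,x_n,x$ are i.i.d. from $\rho_x$. Independently, a task $f$ is drawn from $\rho_f$, with $\mathbb E_f\|f\|^2<\infty$. The labels are $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim N(0,\sigma^2)$ and $\sigma\ge0$. The risks are
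$$\mathcal R_f({\rm T})=\mathbb E_{\mathfrak c,x}({\rm T}(\mathfrak c,x)-f(x))^2,\qquad\mathcal R({\rm T})=\mathbb E_f\mathcal R_f({\rm T}).$$

The predictor may depend on $\rho_f$ in any way, so our results apply after any amount of pretraining. We measure the distance to a shared $r$-index model by
$$d_r(\rho_f)^2=\inf_U\ \mathbb E_f\inf_g\|f-g(U^\top\cdot)\|^2,$$
where $U$ has at most $r$ orthonormal columns. The link may depend on the task, but $U$ may not.

**Assumption 1 (Gaussian inputs).** $\rho_x=N(0,I_D)$.

Any nonsingular covariance reduces to this case by a linear change of variables, which preserves each type of head.

**Assumption 2 (Log-concave inputs).** $\rho_x$ is centered and strongly log-concave. Its density $p$ is $C^1$, and $\int_{p>0}\nabla p\nabla p^\top/p\preceq\kappa I$ for some $\kappa\ge1$.

Assumption 1 is a special case with $\kappa=1$. The density proportional to $\prod_k\cos^2(t_k/\sqrt2)$ on the cube $[-\pi/\sqrt2,\pi/\sqrt2]^D$ is another, with $\kappa=2$. The Cramér–Rao inequality gives $\operatorname{Cov}(x)\succeq I/\kappa$.

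Our lower bounds use only the *mean prediction* $F(x)=\mathbb E_{\mathfrak c}{\rm T}(\mathfrak c,x)$, computed with $f$ fixed. By Jensen's inequality,
$$\|f-F\|^2\le\mathcal R_f({\rm T}),\qquad \mathcal B({\rm T}):=\big(\mathbb E_f\|f-F\|^2\big)^{1/2}\le\mathcal R({\rm T})^{1/2}.\tag{2}$$

## 4 Inverse Theorem for the Anisotropic Kernel Estimator

### 4.1 Sensitivity and Sampling Error of the Kernel

The first lemma says that $n$ examples provide a fixed amount of resolution, which the metric can only distribute among directions.

**Lemma 1.** *Suppose Assumption 1 holds. Let $M\succeq0$ have orthonormal eigenvectors $u_1,\dots,u_D$, in order of decreasing eigenvalue. There are $\nu_1\ge\dots\ge\nu_D\ge0$ such that $N=\sum_k\nu_ku_ku_k^\top$ and the Gaussian head with metric $M$ satisfy*
$$\det(I+N)\le n^2,\qquad\mathbb E_{\mathfrak c}\|\partial_\theta w(\mathfrak c,x)\|_1\le C\|\theta\|_N\quad\text{for all }x,\theta\in\mathbb R^D.$$

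The proof is deferred to Appendix A.2. For upper bounds we use a standard importance sampling estimate [Agapiou et al., 2017].

**Lemma 2.** *Let $(\omega_i,v_i)$ be i.i.d., with $\omega_i>0$ and $|v_i|\le1$. Put $w_i=\omega_i/\sum_j\omega_j$, $\bar v=\mathbb E[\omega v]/\mathbb E\omega$ and $\chi=\mathbb E\omega^2/(\mathbb E\omega)^2$. Then both $\mathbb E(\sum_iw_iv_i-\bar v)^2$ and $\mathbb E\sum_iw_i^2$ are at most $4\min(1,\chi/n)$.*

*Proof.* Normalize $\mathbb E\omega=1$ and put $\hat v=\sum_iw_iv_i$. Then
$$\hat v-\bar v=\hat v\Big(1-\frac1n\sum_i\omega_i\Big)+\Big(\frac1n\sum_i\omega_iv_i-\bar v\Big).$$
Each term has second moment at most $\chi/n$, and $|\hat v-\bar v|\le2$. Taking the $v_i$ to be independent random signs gives the second claim. ∎

A kernel head has score $s(z)=\langle Ax,z\rangle-\frac12z^\top Bz$, with $(A,B)=(M,M)$ or $B=0$. For $z\sim N(0,I)$ and $\lambda\ge0$, Gaussian integration gives
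$$\chi_x(\lambda):=\frac{\mathbb Ee^{2\lambda s(z)}}{(\mathbb Ee^{\lambda s(z)})^2}
=\det\big(I+\lambda^2B^2(I+2\lambda B)^{-1}\big)^{1/2}\exp\big(\lambda^2\|Ax\|^2_{(I+\lambda B)^{-1}(I+2\lambda B)^{-1}}\big).\tag{3}$$

Now take $M=\mu UU^\top$ and $\beta=\mu/(1+\mu)$. Tilting $N(0,I)$ by $e^{s}$ gives the law of a point $x'$ with $U^\top x'\sim N(\beta U^\top x,(1-\beta)I)$ and independent standard Gaussian remaining coordinates. For $|f|\le R$, Lemma 2 yields
$$\mathbb E_{\mathfrak c}\big(\mathcal K_M-\mathbb E[f(x')\mid x]\big)^2\le4(R^2+\sigma^2)\min(1,\chi_x(1)/n).\tag{4}$$

### 4.2 Small Risk Forces the Multi-index Model

**Theorem 1.** *Suppose Assumption 1 holds. Let $M\succeq0$ be arbitrary, let $N$ be given by Lemma 1, and let $|f|\le R$. Then the mean prediction of $\mathcal K_M$ satisfies*
$$|F(x)-F(\tilde x)|\le CR\|x-\tilde x\|_N\quad\text{for all }x,\tilde x.$$
*Moreover, for every $1\le r\le D$ and $U_r=[u_1,\dots,u_r]$, there is a $CRn$-Lipschitz link $g:\mathbb R^r\to[-R,R]$ such that*
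$$\|f-g(U_r^\top\cdot)\|\le\mathcal R_f(\mathcal K_M)^{1/2}+CR\sqrt{n^{2/(r+1)}-1}.$$

For $r\ge\log n$, the last square root is at most $\sqrt{7\log n/r}$. The subspace depends only on $M$, so it is shared by all tasks and can be read from the trained weights.

*Proof.* The noise is centered and independent of $w$, so $F=\mathbb E_{\mathfrak c}\sum_iw_if(x_i)$. By (1), we may differentiate under the expectation. Lemma 1 gives $|\partial_\theta F|\le CR\|\theta\|_N$, which proves the first claim.

Let $g(z)=\mathbb E[F(x)\mid U_r^\top x=z]$. This function is bounded by $R$, and its Lipschitz constant is at most $CR\sqrt{\nu_1}\le CRn$. If $r=D$, then (2) finishes the proof. Otherwise, apply the Poincaré inequality in the coordinates orthogonal to $U_r$:
$$\|F-g(U_r^\top\cdot)\|^2\le C^2R^2\nu_{r+1}.$$
Since $(1+\nu_{r+1})^{r+1}\le\det(I+N)\le n^2$, the result follows from (2). ∎

Let $\mathcal F_{U,\Lambda}$ consist of the functions $g(U^\top\cdot)$ with $|g|\le R$ and ${\rm Lip}(g)\le\Lambda$. This is the multi-index class of Shen et al. [2026] with $\alpha=1$, taken on $\mathbb R^D$.

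**Corollary 1.** *Fix $R$ and $\sigma$. Let $\mathcal P$ be a family of distributions of tasks bounded by $R$, in possibly different dimensions, under Assumption 1. The following are equivalent.*

1. *For every $\varepsilon>0$ there is $n$ such that each $\rho_f\in\mathcal P$ admits $M\succeq0$ with $\mathcal R(\mathcal K_M)\le\varepsilon^2$.*
2. *For every $\varepsilon>0$ there are $r,\Lambda$ such that each $\rho_f\in\mathcal P$ admits $U$ with at most $r$ orthonormal columns and $\mathbb E_f\operatorname{dist}(f,\mathcal F_{U,\Lambda})^2\le\varepsilon^2$.*

*When they hold, the metric can be chosen in the oracle form $M=\mu UU^\top$.*

*Proof.* Theorem 1 shows that the first statement implies the second.

Conversely, write $f=f_0+e$ with $f_0\in\mathcal F_{U,\Lambda}$, so that $|e|\le2R$. Take $M=\mu UU^\top$ and $x'$ as in (4). Let $\delta$ be the total variation distance between the marginal laws of $x'$ and $x$. Then
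$$\big(\mathbb E(f(x')-f(x))^2\big)^{1/2}\le\Lambda\sqrt{2r(1-\beta)}+2\|e\|+2R\sqrt\delta.$$
As $\mu\to\infty$, both $1-\beta$ and $\delta$ tend to zero, at rates depending only on $r$. Fix $\mu$ so that the first and last terms sum to at most $\varepsilon$. By (3), $\chi_x(1)$ depends only on $\mu$ and $U^\top x$. Hence the expectation of the right side of (4) tends to zero as $n\to\infty$, uniformly over $\mathcal P$. For large $n$ we obtain $\mathcal R(\mathcal K_M)^{1/2}\le4\varepsilon$. ∎

## 5 Inverse Theorems for Multi-head Attention

### 5.1 Sensitivity of a Single Head

**Definition 3.** A head is *$(k,K)$-compressible* if there are a subspace $\mathcal E\ni e_0$ of dimension at most $k$ and a matrix $N\succeq0$ of trace at most $1$ with the following property. For every task $f$, there is a function $\xi$ with $\|\xi\|\le K$ such that
$$\mathbb E_{\mathfrak c}\|\partial_\theta w(\mathfrak c,x)\|_1\le\xi(x)\|\theta\|_N\quad\text{for almost every }x\text{ and all }\theta\perp\mathcal E.$$

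**Lemma 3.** *Under Assumption 1, every kernel head is $(6L,C\sqrt L)$-compressible.*

**Lemma 4.** *Under Assumption 2, for every general head $w$ there is a $(C\kappa L,C\kappa^{3/2}L)$-compressible head $\tilde w$ such that, for every task,*
$$\big\|\,\mathbb E_{\mathfrak c}\|w-\tilde w\|_1\big\|\le C\kappa^{3/2}\sqrt L/n.$$

The proofs are deferred to Appendices A.3 and A.4.

### 5.2 A Shared Subspace for Any Number of Heads

**Theorem 2.** *Let ${\rm T}$ be an attention block with value budget $V$, and let $\rho_f$ be any task distribution in Setting 1.*

*(a) If all heads are kernel heads and Assumption 1 holds, then for every $r\ge1$,*
$$d_r(\rho_f)\le\mathcal R({\rm T})^{1/2}+CV\sqrt{\frac{\log n}{r}}.$$

*(b) For general heads under Assumption 2, and every $1\le r\le n^2$,*
$$d_r(\rho_f)\le\mathcal R({\rm T})^{1/2}+C\kappa^{3/2}V\,\frac{\log n}{\sqrt r}.$$

*Proof.* We first show that if all heads are $(k,K)$-compressible, with $k\ge1$, then
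$$d_r(\rho_f)\le\mathcal B({\rm T})+2V(\sqrt k+K)/\sqrt r.\tag{5}$$
For $r<2k$ this follows from $|F-\Psi(0)|\le V$. Assume $r\ge2k$, and put $m=\lfloor r/(2k)\rfloor\ge r/(4k)$.

• **Sampling the heads.** Let $O_h=\sum_iw_i^hv_i^h$. Draw $h_1,\dots,h_m$ independently with probabilities $V_h/V$, and set
$$O^*=\frac Vm\sum_{j=1}^m O_{h_j}/V_{h_j}.$$
This is an unbiased estimate of $\sum_hO_h$, with mean squared error at most $V^2/m$. Fix a draw that meets this bound on average over $(f,\mathfrak c,x)$. Then ${\rm T}^*=\Psi(O^*)$ satisfies
$$\mathcal B({\rm T}^*)\le\mathcal B({\rm T})+2V\sqrt{k/r}.$$

• **Choosing the subspace.** Let $\mathcal E_j,N_j,\xi_j$ belong to head $h_j$, and put $N=\frac1m\sum_jN_j$. Let $U$ be an orthonormal basis for the span of all the $\mathcal E_j$ and the leading $\lfloor r/2\rfloor$ eigenvectors of $N$. It has at most $r$ columns and does not depend on $f$. Since $\operatorname{tr}N\le1$, every unit vector $\theta\perp U$ has $\|\theta\|_N^2\le2/r$.

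• **Averaging over the remaining directions.** By (1), the mean prediction $F^*$ of ${\rm T}^*$ is Lipschitz on each fiber $\{U^\top x=z\}$. Almost everywhere, for every unit $\theta\perp U$,
$$|\partial_\theta F^*|\le\frac Vm\sum_j\xi_j\|\theta\|_{N_j}\le V\Big(\frac1m\sum_j\xi_j^2\Big)^{1/2}\sqrt{2/r}.$$
Applying (S) on the fibers gives $\|F^*-\mathbb E[F^*\mid U^\top x]\|\le VK\sqrt{2/r}$ for every task. This proves (5).

• **Putting the bounds together.** Part (a) follows from (2), (5) and Lemma 3. For (b), replace each head by the head in Lemma 4. This changes $\mathcal B$ by at most $C\kappa^{3/2}V\sqrt L/n$, which is absorbed into the claimed bound because $r\le n^2$. Now apply (5) and (2). ∎

**Remark (Isotropic tasks).** Let $f_\theta(x)=\psi(\langle\theta,x\rangle)$, with $\theta$ uniform on the sphere and Gaussian inputs. Let $P=I-UU^\top$ and $Z\sim N(0,1)$. Testing against $\langle P\theta,x\rangle$ shows that $\|f_\theta-g(U^\top\cdot)\|\ge|\mathbb EZ\psi(Z)|\,\|P\theta\|$ for every $g$. Therefore
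$$d_r(\rho_f)\ge|\mathbb EZ\psi(Z)|/\sqrt2\qquad\text{for }r\le D/2.\tag{6}$$
For halfspaces, the right side is $1/\sqrt\pi>1/2$. A block of kernel heads that reaches risk $1/4$ on halfspaces must thus have $V^2\log n\ge cD$. It needs large values or an exponentially long context, however many heads it has.

## 6 Sharpness of the Inverse Theorems

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$, under Assumption 1 with $D=2r$.*

*(a) If $\log n\le r\le n^c$, there are a distribution of tasks bounded by $1$ and a metric $M$ with*
$$\mathcal R(\mathcal K_M)^{1/2}\le(1+\sigma)n^{-c},\qquad d_r(\rho_f)\ge c\sqrt{\log n/r}.$$

*(b) If $\log^2n\le r\le n^c$ and $\sigma=0$, there are a distribution of tasks bounded by $1$ and a block with one general head and $V=1$ such that*
$$\mathcal R({\rm T})^{1/2}\le n^{-c},\qquad d_r(\rho_f)\ge c\log n/\sqrt r.$$

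For fixed $\sigma$, the prediction error is of smaller order than $d_r$ in both cases. The remainders in Theorems 1 and 2 are therefore optimal up to constants in these ranges. At $r=\lceil\log^2n\rceil$, part (b) and Theorem 2(a) also give a separation. One head that reads the labels has vanishing risk, while every block of kernel heads with $V=o(\sqrt{\log n})$ has risk bounded away from zero.

*Proof.* In both parts, $\theta$ is uniform on the sphere, and $c_1>0$ is a sufficiently small absolute constant. We write $\Phi$ for the standard normal distribution function.

• **Part (a).** The construction uses the tendency of neighbors in high dimension to lie unusually close to the center, known as hubness [Radovanović et al., 2010].

Take $M=\mu I$ with $\mu^2=L/(5D)\le1/10$. Then $\beta=\mu/(1+\mu)\in[\mu/2,1/4]$. Define
$$\psi(t)=2\Phi\big(\beta t/\sqrt{1-\beta}\big)-1,\qquad\Omega_0=\{x:\|x\|^2\le(1-\beta/4)D\}.$$
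Let $f_\theta(x)$ equal $\operatorname{sign}\langle\theta,x\rangle$ on $\Omega_0$, and $\psi(\langle\theta,x\rangle)$ elsewhere.

The point $x'$ in (4) has marginal law $N(0,(1-\beta+\beta^2)I)$, and $1-\beta+\beta^2\le1-3\beta/4$. Since $\beta^2D\ge L/20$, chi-square concentration gives
$$\mathbb P(x\in\Omega_0)+\mathbb P(x'\notin\Omega_0)\le Cn^{-2c_1}.$$
Moreover, $\mathbb E[\operatorname{sign}\langle\theta,x'\rangle\mid x]=\psi(\langle\theta,x\rangle)$. Both $f_\theta$ and $\mathbb E[f_\theta(x')\mid x]$ are therefore within $Cn^{-c_1}$ of $\psi(\langle\theta,\cdot\rangle)$ in $L^2$. By (3),
$$\mathbb E\chi_x(1)\le e^{\mu^2D/2}(1-2\mu^2)^{-D/2}\le e^{5\mu^2D/2}=\sqrt n.$$
Thus (4) gives $\mathcal R(\mathcal K_M)^{1/2}\le C(1+\sigma)n^{-c_1}$. Finally, (6) gives $d_r\ge c_1\beta-Cn^{-c_1}$. Choosing $c$ small and $n_0$ large proves (a).

• **Part (b).** Put $\tau^2=L/8$ and $\alpha^2=L/(8D)$, and let $f_\theta(x)=\tanh(\alpha\tau\langle\theta,x\rangle)$. Each label $y_i$ determines $z_i=\langle\theta,x_i\rangle$. Use the identity readout and
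$$A=\alpha I,\qquad b_i=\log\cosh(\tau z_i),\qquad v_i=\operatorname{sign}z_i.$$

Write $z=\langle\theta,x\rangle$. Tilting $N(0,I)$ by the exponential of the score gives a mixture of $N(\alpha x\pm\tau\theta,I)$, with weights $p_\pm\propto e^{\pm\alpha\tau z}$. Hence $p_+-p_-=f_\theta(x)$.

Under the component indexed by $\pm$, the value equals $\pm1$ except with probability at most $\Phi(\alpha|z|-\tau)$. For $|z|\le\tau$ this is at most $\Phi(-\tau/2)\le n^{-1/64}$. Also, $\mathbb P(|z|>\tau)\le2n^{-1/16}$. The tilted mean $\bar v$ in Lemma 2 is thus within $Cn^{-c_1}$ of $f_\theta$ in $L^2$.

By convexity, the ratio $\chi$ in that lemma is at most $\max_\pm e^{\|\alpha x\pm\tau\theta\|^2}$. Consequently,
$$\mathbb E\chi\le e^{2\tau^2}(1-4\alpha^2)^{-D/2}\le n^{3/4},$$
and $\mathcal R({\rm T})^{1/2}\le Cn^{-c_1}$. Since $\alpha\tau=L/(8\sqrt D)\le1$, (6) gives $d_r\ge c_1\alpha\tau$. This proves (b). ∎

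## 7 Conclusion and Discussions

For Gaussian inputs, the shared multi-index model describes everything that an anisotropic Gaussian kernel can learn with a dimension-free context length. At fixed accuracy and value budget, attention handles order $\log n$ directions, or order $\log^2n$ when its scores include label-dependent biases. Additional heads and query-key matrices of higher rank do not change these orders.

**Limitations and future directions.** Our blocks use the original inputs as keys and pass the query to the readout only through attention. Some restriction of this kind is necessary. For noiseless tasks $\tanh\langle\theta,x\rangle$ with $D\le n$, the context determines $\theta$, and two recomputed keys $\pm\theta$ with values $\pm1$ predict exactly. The theorems therefore do not apply to unrestricted deep transformers. The uniform distribution on a cube is not covered by our assumptions, and an extension to all log-concave inputs remains open.

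## Appendix A: Deferred Proofs

### A.1 An Auxiliary Bound for Kernel Heads

Recall $s$ and $\chi_x$ from (3), and put
$$N_\lambda=\lambda^2A^\top(I+2\lambda B)^{-1}A.$$
These matrices are nondecreasing in $\lambda\ge0$. Let $Q\sim{\rm Beta}(2,n-1)$, with density $n(n-1)q(1-q)^{n-2}$. Then $\mathbb EQ^{-1}=n$ and $\mathbb EQ=2/(n+1)$.

**Lemma 5.** *Under Assumption 1, fix a kernel head and a query $x$. Let $\lambda_*:(0,1)\to[0,\infty)$ be measurable, and suppose that $\chi_x(\lambda)\le9/q$ implies $\lambda\le\lambda_*(q)$. Then for all $\theta$,*
$$\mathbb E_{\mathfrak c}\|\partial_\theta w\|_1\le24e^2\,\mathbb E\|\theta\|_{N_{\lambda_*(Q)}}.$$

*Proof.* We may assume $A\theta\ne0$. Put $\ell(z)=\langle A\theta,z\rangle$. Let $\Gamma$ be a Gumbel variable, independent of $z\sim N(0,I)$, with distribution function $G(t)=e^{-e^{-t}}$. Define
$$S=s(z)+\Gamma,\qquad q(t)=\mathbb P(S>t),\qquad\phi(t)=-q'(t)=\mathbb EG'(t-s(z)).$$
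The score $s$ is concave and $G'$ is log-concave, so $q$ is log-concave by (P). The hazard rate $\phi/q$ is therefore continuous and nondecreasing. It lies in $(0,1)$ because $0<G'<1-G$.

Fix $t$. By continuity there is $t'>t$ such that $\eta:=\phi(t')/q(t')$ equals $1/(t'-t)$. Put $\lambda=\eta/4$ and $Y=S-t'$. Monotonicity of the hazard rate gives $q(t')\ge q(t)/e$, and $q(t'+y)\le q(t')e^{-\eta y}$ for $y\ge0$. Hence
$$q(t')\le\mathcal H_0:=\mathbb E[e^{2\lambda Y};\,Y>0]\le2q(t').\tag{7}$$

• **Bounding $\lambda$.** Since $\mathbb Ee^{\lambda Y}\ge q(t')$, (7) gives
$$\mathbb Ee^{2\lambda Y}\le\mathbb Ee^{\lambda Y}+2q(t')\le3\,\mathbb Ee^{\lambda Y}\le\frac3{q(t')}(\mathbb Ee^{\lambda Y})^2.$$
By independence, $\mathbb Ee^{2\lambda Y}/(\mathbb Ee^{\lambda Y})^2$ is $\chi_x(\lambda)$ times the same ratio for $\Gamma$, which is at least $1$. Thus $\chi_x(\lambda)\le9/q(t)$, and $\lambda\le\lambda_*(q(t))$.

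• **Bounding the spread of $\ell$ at level $t$.** Put $\varsigma=\|A\theta\|_{(I+2\lambda B)^{-1}}$, so that $\lambda\varsigma=\|\theta\|_{N_\lambda}$. Let $\zeta=(\ell(z)-a_t)/\varsigma$, where $a_t$ is chosen so that $\mathbb E[\zeta e^{2\lambda Y};Y>0]=0$. Define
$$\mathcal H(\tau,\gamma)=\mathbb E\big[e^{2\lambda Y}e^{\gamma\zeta-\gamma^2/2};\ S>\tau\big].$$
This function is positive, finite and $C^1$, since $2\lambda<1$.

It is also log-concave. Indeed, $\gamma\zeta-\gamma^2/2=\zeta^2/2-(\gamma-\zeta)^2/2$, and $\zeta^2/2-\frac12z^\top(I+2\lambda B)z$ is concave in $z$ by Cauchy–Schwarz. The integrand, including the densities of $z$ and $\Gamma$, is therefore log-concave in $(z,\Gamma,\tau,\gamma)$. So (P) applies.

At $(t',0)$, the $\gamma$-derivative of $\log\mathcal H$ vanishes, and its $\tau$-derivative is $-\phi(t')/\mathcal H_0\ge-\eta$. The tangent plane at this point and Jensen's inequality give, respectively,
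$$\mathcal H(t,\pm1)\le e\,\mathcal H_0,\qquad\mathcal H(t',\pm1)\ge e^{-1/2}\mathcal H_0.$$
Concavity in $\tau$ now gives $-\partial_\tau\log\mathcal H(t,\pm1)\le3\eta/2$. Together with (7), this yields
$$e^{-1}\,\mathbb E[G'(t-s(z))e^{\pm\zeta}]=-\partial_\tau\mathcal H(t,\pm1)\le3e\,\eta\,q(t).$$
Since $|\zeta|\le\cosh\zeta$ and $\eta=4\lambda$, we conclude that
$$\mathbb E\big[G'(t-s(z))\,|\ell(z)-a_t|\big]\le12e^2q(t)\,\|\theta\|_{N_{\lambda_*(q(t))}}.\tag{8}$$

• **Integrating over levels.** Write $s_i=s(x_i)$. From $G'(t)=e^{-t}G(t)$, direct integration gives, for $i\ne j$,
$$w_iw_j=\int_{\mathbb R}G'(t-s_i)G'(t-s_j)\prod_{k\ne i,j}G(t-s_k)\,dt.$$
Insert this into (1), and use $|\ell(x_i)-\ell(x_j)|\le|\ell(x_i)-a_t|+|\ell(x_j)-a_t|$. Independence and (8) give
$$\mathbb E_{\mathfrak c}\|\partial_\theta w\|_1\le24e^2\int n(n-1)\,q(t)(1-q(t))^{n-2}\,\|\theta\|_{N_{\lambda_*(q(t))}}\,\phi(t)\,dt.$$
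The substitution $q=q(t)$ finishes the proof. ∎

### A.2 Proof of Lemma 1

The case $M=0$ is trivial. Otherwise, let $m_1\ge\dots\ge m_D$ be the eigenvalues of $M$. The matrix $N_\lambda$ has eigenvectors $u_k$ and eigenvalues $\lambda^2m_k^2/(1+2\lambda m_k)$. Thus $\det(I+N_\lambda)$ increases strictly and continuously from $1$ to $\infty$. Define $\lambda_*(q)$ by
$$\det(I+N_{\lambda_*(q)})=81/q^2.$$
By (3), $\chi_x(\lambda)^2\ge\det(I+N_\lambda)$. So Lemma 5 applies with this same function $\lambda_*$ for every $x$.

Let $Q'\sim{\rm Beta}(3,n-1)$, which is the size-biased version of $Q$, and put $\bar N=\mathbb EN_{\lambda_*(Q')}$. By Cauchy–Schwarz,
$$\big(\mathbb E\|\theta\|_{N_{\lambda_*(Q)}}\big)^2\le\mathbb EQ^{-1}\cdot\mathbb E\big[Q\|\theta\|^2_{N_{\lambda_*(Q)}}\big]\le2\|\theta\|_{\bar N}^2.$$
Each eigenvalue of $N_{\lambda_*(q)}$ is nonincreasing in $q$. Hence (C) gives
$$\det(I+\bar N)\le81\,\mathbb E(Q')^{-2}=\tfrac{81}2n(n+1)\le61n^2.$$
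Set $N=\bar N/82$. Its eigenvalues are ordered as those of $M$. The polynomial $t\mapsto\det(I+t\bar N)$ has nonnegative coefficients and constant term $1$, so
$$\det(I+N)\le1+\tfrac{61}{82}n^2\le n^2.\qquad∎$$

### A.3 Proof of Lemma 3

• **Gaussian heads.** Let $\mathcal E$ be spanned by the $u_k$ with $k\le\lceil2L\rceil$. For larger $k$, the inequality $(1+\nu_k)^k\le n^2$ gives $\nu_k\le e-1$, and hence $\nu_k\le2\log(1+\nu_k)$. These remaining eigenvalues sum to at most $4L$. By Lemma 1, Definition 3 holds with the matrix $(4L)^{-1}\sum_{k>\lceil2L\rceil}\nu_ku_ku_k^\top$ and $\xi=C\sqrt L$.

• **Dot-product heads.** If $A$ has rank at most $4$, take $\mathcal E$ to be its row space and $\xi=0$. Otherwise, let $\mathcal E$ be spanned by its four leading right singular vectors. Note that $4\le6L$.

By (3), $\chi_x(\lambda)=e^{\lambda^2\|Ax\|^2}$. For $Ax\ne0$, apply Lemma 5 with $\lambda_*(q)=\sqrt{\log(9/q)}/\|Ax\|$. Jensen's inequality gives
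$$\mathbb E_{\mathfrak c}\|\partial_\theta w\|_1\le C\sqrt{\log(9n)}\,\|A\theta\|/\|Ax\|.$$

Let $\tilde A$ be obtained by truncating the singular values of $A$ at the fourth largest, and put $a=\|\tilde A\|_F$. Then $A\theta=\tilde A\theta$ for $\theta\perp\mathcal E$, and $\|Ax\|\ge\|\tilde Ax\|$. Take $N=\tilde A^\top\tilde A/a^2$ and $\xi=C\sqrt L\,a/\|\tilde Ax\|$.

It remains to bound $\|\xi\|$. We have $\|\tilde Ax\|^2/a^2=\sum_kp_kZ_k^2$, with independent standard Gaussians $Z_k$, $0\le p_k\le1/4$ and $\sum_kp_k=1$. The function $p\mapsto\mathbb E(\sum_kp_kZ_k^2)^{-1}$ is convex. Each vertex of this polytope has four coordinates equal to $1/4$, and there the function equals $2$. Thus $\|\xi\|\le C\sqrt L$. ∎

### A.4 Proof of Lemma 4

By absorbing the component of $x$ along $e_0$ into the biases, we may assume $Ae_0=0$. Put $k_0=\lceil96\kappa L\rceil$. If $A$ has rank at most $k_0$, take $\tilde w=w$, $\xi=0$, and $\mathcal E$ spanned by $e_0$ and the row space of $A$.

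Otherwise, let $\mathcal E$ be spanned by $e_0$ and the leading $k_0$ right singular vectors. Let $\tilde A$ be obtained by truncating the singular values at the $k_0$-th largest, and put $a=\|\tilde A\|_F$. Then
$$\|\tilde A\|_{\rm op}^2\le a^2/k_0,\qquad\tilde Ae_0=0,\qquad\Theta:=A\tilde A^\top\succeq\tilde A\tilde A^\top,\qquad A\theta=\tilde A\theta\ \text{ for }\theta\perp\mathcal E.$$

Fix a task. Let $\pi=\sum_{i\ne j}w_iw_j\le1$ and $\bar\pi(x)=\mathbb E_{\mathfrak c}\pi$. The main step is to prove
$$\|\bar\pi\|^2\le640\kappa^3L/a^2+n^{-2}.\tag{9}$$

• **A vector field.** Put $m(x)=\mathbb E_{\mathfrak c}\sum_iw_ix_i$ and $u=\tilde A^\top m$. For every unit vector $e$, (S) gives $\langle e,m\rangle\le\mathbb E\max_i\langle e,x_i\rangle\le\sqrt{2L}$. Hence $\|m\|\le\sqrt{2L}$.

The field $u$ takes values in $e_0^\perp$, and we differentiate it only along $e_0^\perp$, where the biases are constant. Its derivatives of each order are bounded. With $\Delta_{ij}=x_i-x_j$, its Jacobian is
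$$J=\tilde A^\top\Sigma A,\qquad\Sigma=\mathbb E_{\mathfrak c}\sum_{i<j}w_iw_j\Delta_{ij}\Delta_{ij}^\top.$$
In particular, $\operatorname{div}u=\operatorname{tr}(\Sigma\Theta)\ge0$. We will bound
$$\mathcal D:=(\operatorname{tr}J)^2-\operatorname{tr}(J^2)=\operatorname{div}(u\operatorname{div}u-Ju)$$
from below pointwise, and from above in expectation.

• **Lower bound on $\mathcal D$.** Let primes denote an independent context for the same task. Then
$$\mathcal D=\mathbb E\sum_{i<j}\sum_{k<l}w_iw_jw'_kw'_l\Big(\|\Delta_{ij}\|_\Theta^2\|\Delta'_{kl}\|_\Theta^2-(\Delta_{ij}^\top\Theta\Delta'_{kl})^2\Big).$$
The bracket is a Gram determinant, so it is monotone in $\Theta$. It is therefore at least $\|\tilde A^\top\Delta_{ij}\|^2\|P_{ij}\tilde A^\top\Delta'_{kl}\|^2$, where $P_{ij}$ projects onto the orthogonal complement of $\tilde A^\top\Delta_{ij}$.

Fix an orthogonal projection $P$ of corank at most one, and let $Y=\|P\tilde A^\top\Delta_{12}\|$. As a function of $(x_1,x_2)$, it has squared Lipschitz constant at most $2a^2/k_0$. Also, $\operatorname{Cov}(x)\succeq I/\kappa$ gives $\mathbb EY^2\ge2a^2(1-1/k_0)/\kappa$. By (S),
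$$(\mathbb EY)^2\ge\frac{2a^2}\kappa-\frac{4a^2}{k_0}\ge\frac{a^2}\kappa,\qquad\mathbb P\Big(Y<\frac a{2\sqrt\kappa}\Big)\le e^{-k_0/(16\kappa)}\le n^{-6}.$$
Apply this with $P=I$ to the first context, and conditionally with $P=P_{ij}$ to the second. There are at most $n^4$ events. With probability at least $1-n^{-2}$, all the brackets are thus at least $a^4/(16\kappa^2)$. It follows that, for every $x$,
$$\mathcal D(x)\ge\frac{a^4}{64\kappa^2}\big(\bar\pi(x)^2-n^{-2}\big).\tag{10}$$

• **Upper bound on $\mathbb E\mathcal D$.** In this step, draw the query from $\rho_x*N(0,\delta I)$, leaving the law of the context unchanged. Write its density as $e^{-W}$. Then $W$ is smooth, with $0\preceq\nabla^2W\preceq\delta^{-1}I$. Convolution does not increase the Fisher information matrix, so
$$\mathbb E\nabla^2W=\mathbb E\nabla W\nabla W^\top\preceq\kappa I.$$
The density has Gaussian tails and $\nabla W$ grows at most linearly, which justifies integration by parts along $e_0^\perp$.

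Put $\zeta=\langle\nabla W,u\rangle$. Integration by parts gives
$$\mathbb E\mathcal D=\mathbb E[\zeta\operatorname{div}u-\langle\nabla W,Ju\rangle],\qquad\mathbb E\langle\nabla\zeta,u\rangle=\mathbb E[\zeta^2-\zeta\operatorname{div}u].$$
Since $\langle\nabla\zeta,u\rangle=u^\top\nabla^2Wu+\langle\nabla W,Ju\rangle$, we obtain
$$\mathbb E\mathcal D=\mathbb E\big[2\zeta\operatorname{div}u-\zeta^2+u^\top\nabla^2Wu\big].\tag{11}$$

Let $\varrho=\|\tilde A\nabla W\|$ and $t_W=\operatorname{tr}(\tilde A\nabla^2W\tilde A^\top)$. Both $\mathbb E\varrho^2$ and $\mathbb Et_W$ are at most $\kappa a^2$. The function $\varrho$ is Lipschitz, and $\|m\|\le\sqrt{2L}$ implies
$$\zeta\le\sqrt{2L}\,\varrho,\qquad u^\top\nabla^2Wu\le2L\,t_W,\qquad|\langle\nabla\varrho,u\rangle|\le\sqrt{2L}\,t_W.$$
One more integration by parts gives
$$\mathbb E[\varrho\operatorname{div}u]=\mathbb E[\varrho\zeta-\langle\nabla\varrho,u\rangle]\le2\sqrt{2L}\,\kappa a^2.$$
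As $\operatorname{div}u\ge0$, (11) yields $\mathbb E\mathcal D\le10\kappa La^2$. Together with (10), this proves (9) for the smoothed query law. That law converges to $\rho_x$ in total variation as $\delta\to0$, and $\bar\pi$ is bounded. Hence (9) holds.

• **Rescaling the scores.** If $a\le n$, let $\tilde w=w$. If $a>n$, let $\tilde w$ be obtained by multiplying all scores by $n/a$. This preserves $\mathcal E$ and replaces $a$ by $n$.

In the second case, let $i$ maximize the score, and let $\tilde\pi=1-\sum_j\tilde w_j^2$. Then $w_i\ge\tilde w_i\ge1-\tilde\pi$, so
$$\|w-\tilde w\|_1\le2(1-w_i)+2(1-\tilde w_i)\le4\tilde\pi.$$
Applying (9) to $\tilde w$ gives the approximation bound in the lemma. It remains to prove compressibility when $a\le n$.

• **Compressibility.** For a unit vector $e$, put $Z=\max_{i,j}\langle e,x_i-x_j\rangle$. By (S), $\mathbb P(Z>z)\le n^2e^{-z^2/4}$, and hence $\mathbb E(Z-4\sqrt L)_+\le1/n$. For $\theta\perp\mathcal E$, choose $e$ in the direction of $A\theta=\tilde A\theta$. Then (1) gives
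$$\mathbb E_{\mathfrak c}\|\partial_\theta w\|_1\le\|\tilde A\theta\|\,\mathbb E_{\mathfrak c}[\pi Z]\le\|\tilde A\theta\|\big(4\sqrt L\,\bar\pi(x)+1/n\big).$$
Take $N=\tilde A^\top\tilde A/a^2$ and $\xi=a(4\sqrt L\,\bar\pi+1/n)$. By (9) and $a\le n$, we have $\|\xi\|\le C\kappa^{3/2}L$. The head $\tilde w$, the subspace $\mathcal E$ and the matrix $N$ do not depend on the task, as required. ∎
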